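# PATHS, NOT QUOTIENTS: A SHORT PROOF OF CERTIFIED SELECTION AND STEERING IN EXTENSIVE-FORM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) shows that a principal facing no-regret agents with unknown utilities can certify a class of recommendation-and-payment rules, select the best certified rule, and earn its value up to regret and learning time. The theorem rests on three interfaces, which are built there from sequence-form quotients, coercivity estimates, coverage certificates and audits of whole strategies. We give a short, self-contained proof of the theorem, together with its interfaces, that uses none of this machinery. One device appears twice: an agent receives a fixed sum when another agent visibly disobeys. This reduces learning to gradient descent on payments at terminal histories, and it reduces steering to one inequality that holds for every random draw. The proof also gives more than the original construction. It observes only realized paths, it steers every robust rule, and it shows that a target known to be robust needs no learning.

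## 1 Introduction

A marketplace asks a supplier to reserve stock and a retailer to reserve shelf space. Each earns 1 if both reserve, loses 1 if it reserves alone, and earns 0 if it declines. The recommendation is robust, since an agent who alone ignores it loses 1. Yet two learners who both decline forever have no regret. A large bonus for obeying would move them, at a cost in every round. Moreover, a marketplace that cannot see these payoffs does not know that its recommendation is robust. How can it find a cheap robust rule and have it followed?

Anonymous (2027), cited below as [LI], answers with a main theorem in two forms: one for a fixed target [LI, Theorem 4.5] and one for a class of candidates [LI, Theorem 5.1]. Both rest on interfaces for elicitation, gain recovery and steering. The step from the interfaces to the value bound is brief. Most of the work goes into constructing them, which yields an end-to-end guarantee for large bonuses under full feedback [LI, Corollaries F.5 and F.6]. We prove both forms and construct the interfaces, using no result of [LI].

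Three other papers are close. Zhang et al. (2026) introduced the payment game that both [LI] and we use for learning. Zhang et al. (2024) steer from realized paths by compensating obedient agents for the disobedience of others, following Monderer & Tennenholtz (2004). Yorulmaz & Başar (2026) learn and steer from realized paths, using bisection to learn. Section 7 compares the arguments.

Learning and steering share an obstacle. Robustness concerns an agent whose opponents obey, while regret concerns the opponents it actually faces. We connect the two with the compensation just mentioned, which we call *insurance*. If a change of plan would expose someone else's disobedience, insurance makes that change highly profitable. Otherwise the change has the same outcome as it would against obedient opponents. Either way the comparison has the sign we need, so behavior off the path never has to be observed or estimated.

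**Contributions.** We take up four questions.

(1) *Can gains be learned without a quotient?* Yes. Gradient descent on a box of terminal payments estimates every payoff difference directly (Theorem 3.1).

(2) *Why is a robust target followed?* Under insurance, the agents' total gain from switching to obedience is at least their total loss from deviating one at a time (Lemma 4.1). This steers every robust target, including the cheap ones that the construction of [LI] does not cover (Theorem 4.2).

(3) *What remains of the main theorem?* An error bound and an average, which give both forms at once (Theorem 5.3). This step is the argument of [LI] with one detour removed.

(4) *Where is the saving?* It is in the interfaces. Section 6 assembles the end-to-end guarantee and lists what each step replaces.

## 2 Model and Benchmark

A finite perfect-recall game has $n$ agents and terminal histories $Z$. The principal knows the tree, the chance probabilities and its own payoff $u_0$, but not the utilities $u_i$. Our constructions, like those of [LI], use a known bound $|u_i|\le U$ with $U>0$.

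A recommendation profile $r\sim\mu$ names an action at every information set. An agent sees the named action on reaching the set, until it first disobeys. A *context* is an information set together with the recommendations received so far. A *plan* $x_i$ chooses an action at each context, and $\mathrm{ob}$ denotes obedience.

The *tape* of a round consists of $r$ and an outcome for each chance node. A tape and a profile of plans $x$ determine a terminal history $z(x)$. An agent *obeys on* $z$ if all its moves on $z$ are those named by $r$. The principal sees $r$ and $z$, so it can check this. We use one fact throughout:

> On a fixed tape, exchanging a plan for obedience, or the reverse, leaves the path unchanged until the first node at which that plan disobeys.

**Definition 2.1 (Candidates and robustness).** A *candidate* is a pair $s=(\mu,q)$ with payments $q_i(r,z)\ge0$. Its value $V_0(s)$ is the expectation of $u_0-\sum_iq_i$ when everyone obeys. Write $v_i=u_i+q_i$, suppressing $r$.

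A context $c$ of agent $i$ is *active* if $z(\mathrm{ob})$ meets it with probability $\pi(c)>0$. A *trigger deviation* $d$ at $c$ obeys unless it meets $c$, disobeys there, and then continues by an arbitrary rule. Its gain is
$$\Delta_d(s)=\mathbb E\big[v_i(z(d,\mathrm{ob}_{-i}))-v_i(z(\mathrm{ob}))\ \big|\ z(\mathrm{ob})\text{ meets }c\big].\tag{1}$$
The candidate is *$\rho$-robust* if every gain at an active context is at most $-\rho$.

A *compliance bonus* $M$ pays an agent $M$ if it obeys on $z$, and nothing otherwise.

Play is divided into blocks of rounds. In round $t$ the agents choose plans $x^t$, a fresh tape is drawn, and $z_t=z(x^t)$ is observed. Let $\mathbb E_t$ and $\Pr_t$ condition on the past and on $x^t$. We argue with pure plans; mixed plans follow by averaging.

**Definition 2.2 (Block regret).** Let $w_i^t$ be agent $i$'s utility plus payment in round $t$. Its regret in a block against a fixed plan $x_i$ is
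$$\sum_t\mathbb E_t\big[w_i^t(z(x_i,x^t_{-i}))-w_i^t(z_t)\big].$$

We assume the same kinds of blockwise regret bounds as the construction in [LI] (Appendix C.1). If a bound holds only with high probability, its failure probability is added to ours.

Following [LI, Assumption D.10], a learning block may *restart* at an active context $c$. The tape is then drawn conditionally on $z(\mathrm{ob})$ meeting $c$, and play is forced along that path up to $c$. For us restarts are optional.

## 3 What Paths Reveal

Fix $\mu$, an agent $i$, and a starting point, either the root or an active context of $i$. For each plan $x$ of agent $i$, let $\nu_x\in\mathbb R^Z$ be the law of $z(x,\mathrm{ob}_{-i})$. The principal knows these vectors. Let $m\le|Z|$ be the dimension of their span. Choose $m$ of them, $\nu^1,\dots,\nu^m$, spanning a parallelepiped of largest volume, and let $\nu^\circ$ be their average.

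The *learning block* has $N$ rounds with recommendations from $\mu$. Every agent $j\ne i$ is offered the compliance bonus $6U$. Agent $i$ is paid $p_t(z)$ if all the others obey on $z$, and the insurance $4U$ otherwise. Starting from $p_1=U\mathbf 1$, the principal sets
$$p_{t+1}=\operatorname{clip}_{[0,2U]}\big(p_t-\eta\,(e_{z_t}-\nu^\circ)\big),\qquad \eta=U\sqrt{|Z|/(2N)},$$
where $e_z$ is a unit vector and clipping is coordinatewise. It outputs $\widehat u_i=-\frac1N\sum_tp_t$.

**Theorem 3.1 (Learning payoff differences).** *Suppose agent $i$'s largest regret against a fixed plan, plus the other agents' regrets against obedience, is at most $R$. With probability at least $1-\delta$, all plans $x,x'$ satisfy*
$$|\langle\widehat u_i-u_i,\nu_x-\nu_{x'}\rangle|\le\varepsilon:=m\left(\frac RN+U\,\frac{\sqrt{2|Z|}+\sqrt{8\log(1/\delta)}}{\sqrt N}\right).\tag{2}$$

*Proof idea.* The payment $U-u_i$ would make the agent indifferent. Gradient descent competes with that payment, so it holds the agent's earnings to those of $\nu^\circ$. Insurance and low regret then imply that no $\nu_x$ earns much more than $\nu^\circ$. The choice of $\nu^\circ$ makes this bound two-sided. The proof is in Appendix A.

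Define $\widehat\Delta_d(\mu,q)$ by evaluating (1) with $\widehat u_i$ in place of $u_i$. If the block restarts at the trigger context $c$ of $d$, the error is exactly $\langle\widehat u_i-u_i,\nu_d-\nu_{\mathrm{ob}}\rangle$. If it starts at the root, the error is this expression divided by $\pi(c)$, because $d$ changes nothing unless $c$ is met. Gains are therefore known to within $\varepsilon$ and $\varepsilon/\pi(c)$ respectively, for all payment rules $q$ at once.

## 4 One Target: From Insurance to Steering

Fix a candidate $(\mu,q)$. Each $v_i$ takes values in an interval of length $W=2U+\max_{i,r,z}q_i(r,z)$. Call agent $i$ *insured on* $z$ if it obeys on $z$ and some other agent does not. The *steering block* draws recommendations from $\mu$ and pays
$$q_i(r,z)+P\cdot\mathbf 1\{i\text{ is insured on }z\},\qquad P=2nW.\tag{3}$$
When everyone obeys, this is the candidate's own payment. Let $w_i$ be $u_i$ plus the payment (3).

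**Lemma 4.1 (Insurance inequality).** *Fix a tape and a profile $x$. Put*
$$z=z(x),\qquad z^i=z(\mathrm{ob}_i,x_{-i}),\qquad y^i=z(x_i,\mathrm{ob}_{-i}),\qquad z^0=z(\mathrm{ob}).$$
*Then*
$$\sum_i\big[w_i(z^i)-w_i(z)\big]\ \ge\ \sum_i\big[v_i(z^0)-v_i(y^i)\big].$$

*Proof.* If $i$ is insured on $z$, then it obeys on $z$, so $z^i=z$. Hence no agent loses insurance by switching to obedience. If some agent gains insurance by switching, the left side is at least $P-nW=nW$, which bounds the right side.

Suppose that nobody gains it. If everyone obeys on $z$, all the paths coincide and both sides vanish. Otherwise let $j$ be the first agent to disobey on $z$.

For $i\ne j$, that move also lies on $z^i$. So $i$ is insured on $z^i$, hence on $z$, and therefore obeys on $z$. This gives $z^i=z$ for $i\neq j$, and $y^j=z$.

Agent $j$ is not insured on $z$, hence not on $z^j$. Since $j$ obeys on $z^j$, everyone does. This gives $z^j=z^0$, and $y^i=z^0$ for $i\ne j$. Both sides now equal $v_j(z^0)-v_j(z)$. □

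Let $C=\|u_0\|_\infty+\max_{r,z}\sum_iq_i(r,z)+nP$. It bounds the absolute value of the principal's net payoff in a steering round.

**Theorem 4.2 (Steering any robust target).** *Let $(\mu,q)$ be $\rho$-robust with $\rho>0$. Suppose that in a steering block of $N$ rounds the agents' regrets against obedience sum to at most $R$. Then $\sum_t\Pr_t(\text{someone disobeys on }z_t)\le R/\rho$. With probability at least $1-\delta$, the principal's average payoff, net of all payments, is at least*
$$V_0(\mu,q)-\frac{2CR}{\rho N}-C\sqrt{\frac{2\log(1/\delta)}N}.\tag{4}$$

*Proof idea.* Take expectations in Lemma 4.1. The left side becomes the round's total regret. The right side becomes at least $\rho$ times the probability of disobedience. The proof is in Appendix B.

The steering interface of [LI] lets a procedure declare its own payment domain and aggregate regret. Theorem 4.2 meets it with the payments (3) and $\mathrm{Reg}(N)=2CR+\rho C\sqrt{2N\log(1/\delta)}$.

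The payments (3) depend on the utilities only through $U$, so we may use them for the whole horizon. The regret bound then follows from the base model of [LI] (Appendix C.1). Thus, once $U$ is known, the conclusion of [LI, Theorem 4.5] holds with no learning rounds and with none of its three interfaces assumed.

## 5 A Class of Targets: Both Forms at Once

We now prove the main theorem for arbitrary implementations of the interfaces. Let $\mathcal T$ be a finite nonempty class, and let $T=T_{\rm learn}+T_{\rm steer}$ with $T_{\rm steer}\ge1$. Let $B$ bound every $|V_0(s)|$ and the principal's absolute net payoff in each learning round. Write $\bar V_T$ for its average net payoff over all rounds.

**Assumption 5.1 (Learning interface).** On an event $\mathcal E$ of probability at least $1-\delta_{\rm cov}$, the learning phase estimates every active gain of every candidate to within $\varepsilon$.

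This is the hypothesis of [LI, Theorem 5.1]. For one target, it is what [LI, Assumptions 4.2 and 4.3] jointly assert, with $\varepsilon=L_{\rm cov}(\varepsilon_{\rm el}+\varepsilon_{\rm sb})$.

**Assumption 5.2 (Steering interface at margin $\rho_{\rm cert}>0$).** If the selected candidate has all estimated gains at most $-\rho_{\rm cert}$, the average steering payoff is at least its value minus a nonnegative loss
$$L=O\!\left(\frac{\mathrm{Reg}(T_{\rm steer})}{\rho_{\rm cert}T_{\rm steer}}\right).$$
The probability that $\mathcal E$ holds and this guarantee fails is at most $\delta_{\rm steer}$.

This is [LI, Assumption 4.4]. Each of the two conventions that [LI] allows for its failure probability implies ours.

**Theorem 5.3 (Certified selection and steering).** *Suppose Assumption 5.1 holds, and fix $\tau>0$. Call a candidate certified if all its estimated gains are at most $-\tau$. When there is one, let $\widehat s$ be a certified candidate of highest value, with ties broken by a fixed rule.*

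*(i) On $\mathcal E$, every certified candidate is $(\tau-\varepsilon)$-robust.*

*(ii) On $\mathcal E$, every $(\tau+\varepsilon)$-robust candidate $s$ is certified, so $V_0(\widehat s)\ge V_0(s)$.*

*(iii) Suppose the certified set is nonempty throughout $\mathcal E$, and Assumption 5.2 holds at some $\rho_{\rm cert}\in(0,\tau]$. With probability at least $1-\delta_{\rm cov}-\delta_{\rm steer}$,*
$$\bar V_T\ge V_0(\widehat s)-O\!\left(\frac{\mathrm{Reg}(T_{\rm steer})}{\rho_{\rm cert}T_{\rm steer}}\right)-\frac{2BT_{\rm learn}}T.$$

*Proof.* Parts (i) and (ii) hold because true and estimated gains differ by at most $\varepsilon$. In (iii), the estimated gains of $\widehat s$ are at most $-\tau\le-\rho_{\rm cert}$, so Assumption 5.2 applies. Outside the two failure events, the steering rounds fall short of $V_0(\widehat s)$ by at most $LT$ in total, and each learning round by at most $2B$. □

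To obtain [LI, Theorem 5.1], take $\tau=\rho_{\rm sel}$ and $\rho_{\rm cert}=\rho_{\rm sel}-2\varepsilon$, which is positive under its hypothesis $\rho_{\rm sel}\ge3\varepsilon$. To obtain [LI, Theorem 4.5], let $\mathcal T$ consist of the one $\rho$-robust target and take $\tau=\rho_{\rm cert}=\rho-\varepsilon$. Part (ii) then certifies the target.

The factor 2 in $\rho_{\rm sel}-2\varepsilon$ arises in [LI] from passing from estimated to true gains and back. That detour is not needed.

## 6 Instantiation and Comparison

Run one restarted learning block of $N$ rounds for each triple $(\mu,i,c)$, where $\mu$ occurs in $\mathcal T$ and $c$ is an active context of $i$. Let $K$ be the number of blocks. Let $\varepsilon$ be the largest of their bounds (2), with $\delta/(2K)$ in place of $\delta$. Then select $\widehat s$ at a threshold $\tau>\varepsilon$ and steer to it with the payments (3).

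**Corollary 6.1 (End-to-end guarantee).** *Suppose the learning blocks satisfy their regret bounds and the steering block has regret bound $R'$. Suppose some candidate is $(\tau+\varepsilon)$-robust, and let $V^\star$ be the best value among such candidates. With probability at least $1-\delta$,*
$$\bar V_T\ge V^\star-\frac{2CR'}{(\tau-\varepsilon)T_{\rm steer}}-C\sqrt{\frac{2\log(2/\delta)}{T_{\rm steer}}}-\frac{2BKN}T.$$
*Here $C$ is maximized over $\mathcal T$, and $B=\max\{\|u_0\|_\infty+6nU,\ \max_s|V_0(s)|\}$. Without restarts, the same holds with one block per pair $(\mu,i)$ and with $\varepsilon$ divided by the least active $\pi(c)$.*

*Proof.* Section 3 and a union bound give Assumption 5.1 with $\delta_{\rm cov}=\delta/2$. On $\mathcal E$, parts (i) and (ii) of Theorem 5.3 show that $\widehat s$ exists, is $(\tau-\varepsilon)$-robust, and has value at least $V^\star$. Theorem 4.2, applied conditionally on the learning phase, gives Assumption 5.2 with $\rho_{\rm cert}=\tau-\varepsilon$, $\delta_{\rm steer}=\delta/2$, and $L$ the loss in (4). Apply part (iii) with this $L$. □

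With $\widetilde O(\sqrt N)$ regret in a fixed game, accuracy proportional to $\rho$ takes $\widetilde O(K\rho^{-2})$ learning rounds, the rate obtained in [LI]. Appendix C.2 recovers its smaller steering payments for large compliance bonuses.

| Task | In [LI] | Here |
|---|---|---|
| Find a nonnegative payment that makes an agent indifferent | Gauge, row-space offset, value-zero characterization (Proposition B.3, Lemmas C.2–C.4) | Pay $U-u_i$ |
| Turn regret into gain estimates | Deviation bases, coercivity, linearization, coverage (Lemmas B.4, B.5, C.5, C.6, Appendix E.1) | One largest-volume choice |
| Handle the other agents while learning | Strategy audits and corruption stability (Lemma C.7, Proposition D.12) | The two inequalities (5) |
| Steer | Playback for large bonuses (Proposition D.14, Lemma F.4) | Theorem 4.2, for every robust candidate |
| Assemble | Margin transfers and two theorem proofs (Appendices D.2, D.6, F.1) | Theorem 5.3 |

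## 7 Related Work and Scope

**Learning through payments.** Zhang et al. (2026) run gradient descent on payments in normal form, compare with the payment that makes the agent indifferent, and output the negated average. The reference point and the centered game come from the extension in [LI]. Both papers use bonuses to hold the other agents in place. We attach the payments to terminal histories and insure the agent being studied. The descent estimate is due to Zinkevich (2003). The largest-volume basis is a barycentric spanner (Awerbuch & Kleinberg, 2008), a construction that goes back to Auerbach.

Yorulmaz & Başar (2026) already learn extensive-form incentives from realized paths at rate $\widetilde O(\varepsilon^{-2})$. They bisect for individual value differences, giving the agents a fresh learning context for each test. Our block estimates all of one agent's differences under $\mu$ in a single run.

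**Steering with insurance.** The insurance in (3) is the payment of Monderer & Tennenholtz (2004). Its use against no-regret learners on realized paths is due to Zhang et al. (2024), whose per-round budget grows as $T^{1/8}$ while average payments decay as $T^{-1/8}$. Yorulmaz & Başar (2026) also obtain average payments $\widetilde O(T^{-1/8})$, while computing an optimal equilibrium online. To our knowledge, Lemma 4.1, with $P$ independent of the horizon and margin, is new.

The lemma also improves the rate for a given extensive-form correlated equilibrium (von Stengel & Forges, 2008). A compliance bonus $\alpha\le U$ makes such a target $\alpha$-robust, with $P\le6nU$. Theorem 4.2 bounds the expected average payment by $n\alpha+nPR/(\alpha T)$. For $R=O(\sqrt T)$ and $\alpha=UT^{-1/4}$, this is $O(T^{-1/4})$. The impossibility theorem of Zhang et al. (2024) concerns budgets independent of the game, so it does not apply to ours, which grows with $n$.

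**Scope.** Theorem 5.3 needs only the hypotheses of the theorems it reproves. The end-to-end construction keeps the bounded utilities and blockwise regret of [LI], drops full feedback, and makes restarts optional. Its learning constants involve $|Z|$ rather than the recommendation-augmented description, and need not be smaller in every game. We make no claim about running time.

[LI] asks whether cheap certified candidates can be steered with payments below the large bonus. Theorem 4.2 achieves this for the long-run average payment. It does not achieve it for the largest one-round payment, since insurance, though rarely paid, can exceed that bonus.

## APPENDIX ROADMAP

Appendices A and B prove Theorems 3.1 and 4.2, which completes the argument. Appendix C translates to the conventions of [LI].

The only outside result used is the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967). Suppose each of $X_1,\dots,X_N$ is determined by the end of its round and lies in a fixed interval of length $D$. Then, for either choice of sign, with probability at least $1-\delta$,
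$$\pm\sum_t(X_t-\mathbb E_tX_t)\le D\sqrt{N\log(1/\delta)/2}.$$

## A Proof of the Learning Theorem

Put $f_t=u_i+p_t$, which takes values in $[-U,3U]$. Let $b_t$ indicate that some agent other than $i$ disobeys on $z_t$.

*The agents' regret.* For every plan $x$ and every tape,
$$w_i^t(z(x,x^t_{-i}))\ge f_t(z(x,\mathrm{ob}_{-i})),\qquad w_i^t(z_t)\le f_t(z_t)+4Ub_t.\tag{5}$$
If the others obey on $z(x,x_{-i}^t)$, the two paths in the first inequality coincide and equality holds. If they do not, its left side is at least $3U$. The second inequality holds because $p_t\ge0$.

For an agent $j\ne i$, switching to obedience changes nothing if it obeys on $z_t$, and gains at least $6U-2U$ otherwise. The other agents' regrets therefore sum to at least $4U\sum_t\mathbb E_tb_t$. Adding agent $i$'s regret against $x$ and using (5), we get
$$\sum_t\langle f_t,\nu_x\rangle\le\sum_t\mathbb E_tf_t(z_t)+R\qquad\text{for every }x.\tag{6}$$

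*Sampling.* By Azuma–Hoeffding, with probability at least $1-\delta$,
$$\sum_t\mathbb E_tf_t(z_t)\le\sum_tf_t(z_t)+U\sqrt{8N\log(1/\delta)}.\tag{7}$$

*Descent.* The vector $p^\star=U\mathbf 1-u_i$ lies in $[0,2U]^Z$, so clipping does not increase the Euclidean distance to it. We have $p_t-p^\star=f_t-U\mathbf 1$. The vector $e_{z_t}-\nu^\circ$ has coordinate sum zero and squared norm at most 2. Hence
$$\|p_{t+1}-p^\star\|^2\le\|p_t-p^\star\|^2-2\eta\big(f_t(z_t)-\langle f_t,\nu^\circ\rangle\big)+2\eta^2.$$
Sum over $t$, use $\|p_1-p^\star\|^2\le U^2|Z|$, and substitute $\eta$:
$$\sum_tf_t(z_t)\le\sum_t\langle f_t,\nu^\circ\rangle+U\sqrt{2|Z|N}.\tag{8}$$

*From one side to both.* The average of the $f_t$ is $\bar f=u_i-\widehat u_i$. Chaining (6)–(8) gives $\langle\bar f,\nu_x\rangle\le\langle\bar f,\nu^\circ\rangle+\varepsilon/m$ for every $x$. So the vector
$$g=\big(\langle\bar f,\nu^\circ\rangle+\varepsilon/m\big)\mathbf 1-\bar f$$
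satisfies $\langle g,\nu_x\rangle\ge0$ for every $x$, and $\sum_k\langle g,\nu^k\rangle=m\langle g,\nu^\circ\rangle=\varepsilon$.

Write $\nu_x=\sum_k\lambda_k\nu^k$. Replacing $\nu^k$ by $\nu_x$ multiplies the volume by $|\lambda_k|$, so maximality gives $|\lambda_k|\le1$. Therefore
$$0\le\langle g,\nu_x\rangle\le\sum_k\langle g,\nu^k\rangle=\varepsilon.$$
Since $\langle g,\nu_x-\nu_{x'}\rangle=\langle\widehat u_i-u_i,\nu_x-\nu_{x'}\rangle$, this proves (2). □

## B Proof of the Steering Theorem

Fix a round and use the notation of Lemma 4.1 with $x=x^t$.

*One agent deviating.* We split by first disobedience, as in [LI, Lemma A.2]. By perfect recall, a context determines the agent's earlier contexts. Let $\mathcal D_i$ be the set of active contexts at which $x_i$ disobeys, having obeyed at all earlier ones. The events that $z^0$ meets $c$, for $c\in\mathcal D_i$, are disjoint. Up to a null set, their union is the event that $i$ disobeys on $y^i$, and outside that event $y^i=z^0$. On the event for $c$, the plan $x_i$ acts as a trigger deviation $d_c$ at $c$. Thus
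$$\mathbb E_t[v_i(z^0)-v_i(y^i)]=-\sum_{c\in\mathcal D_i}\pi(c)\Delta_{d_c}(\mu,q)\ge\rho\Pr\nolimits_t(i\text{ disobeys on }y^i).$$

*All agents together.* Let $\beta_t=\Pr_t(\text{someone disobeys on }z_t)$. The first agent $j$ to disobey on $z_t$ also disobeys on $y^j$. So the right sides above sum to at least $\rho\beta_t$, and Lemma 4.1 gives
$$\rho\beta_t\le\sum_i\mathbb E_t[w_i(z^i)-w_i(z_t)].$$
Summing over rounds gives $\sum_t\beta_t\le R/\rho$.

*Value.* The principal's net payoff $X_t$ lies in $[-C,C]$. Unless someone disobeys, it equals the net payoff of all-obedient play on the same tape. Hence $\mathbb E_tX_t\ge V_0(\mu,q)-2C\beta_t$. Summing and applying Azuma–Hoeffding to $X_t$ proves (4). □

## C Translation to the Original Conventions

### C.1 Regret premises

In a learning block, [LI] assumes expected regret bounds against fixed plans for the agent being studied (Assumption D.11), and bounds against obedience for the others (Proposition D.12). We assume the same under our payments.

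For steering, [LI] bounds the realized gain from full-round obedience, summed over the rounds in which a given pair of information set and recommended action occurs. It assumes this for the steering block in Corollary F.5, and for the whole horizon in Definition 2.3.

To remove the conditioning on pairs, group the rounds by the agent's first pair at which it has a choice. Rounds with no such pair contribute zero. So a per-pair bound $R_i^{\rm play}\ge 0$ gives total realized regret at most $|\Gamma_{\rm rec}|R_i^{\rm play}$, where the size parameter $|\Gamma_{\rm rec}|$ of [LI] bounds the number of pairs.

A realized bound against obedience gives one in the sense of Definition 2.2 by Azuma–Hoeffding. If the agent's payoffs lie in an interval of length $D$, the cost is an added $D\sqrt{2N\log(1/\delta)}$ and failure probability $\delta$.

### C.2 Large compliance bonuses

For a compliance bonus $M\ge2U+\rho$, we may take $P=0$ and argue as in [LI]. Switching to obedience gains at least $\rho$ in each round where the agent disobeyed, and zero otherwise. If the realized regrets sum to at most $R$, then at most $R/\rho$ rounds contain disobedience. Each costs the principal at most $2C$, where now $C\le\|u_0\|_\infty+nM$. Azuma–Hoeffding for the all-obedient payoffs gives (4). With $R=|\Gamma_{\rm rec}|\sum_iR_i^{\rm play}$, these are the steering terms and the payment bound $nM$ of [LI, Corollary F.5].

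### C.3 Quotient representatives

Theorem 3.1 also supplies the representatives requested by [LI, Assumption 4.2]. For a sequence-form coefficient vector $h$, let $\|h\|=\max_{x,x'}\langle h,x-x'\rangle$ over realization plans. This vanishes exactly when $h$ gives all plans the same payoff, so it is a norm on the quotient used in [LI]. Inequality (2) says that the coefficient vectors of $\widehat u_i$ and $u_i$ are within $\varepsilon$ in this norm. With restarts, gain recovery then has $L_{\rm cov}=1$.

Finally, the frozen-environment bound [LI, Theorem 3.2], which we did not use, follows from one identity. In its notation, $c+p^\star$ gives all plans the same payoff, so for every $x$,
$$T\langle\bar p-p^\star,x-x^\circ\rangle=\sum_t\langle c+p_t,x-x_t\rangle+\sum_t\langle p_t-p^\star,x_t-x^\circ\rangle\le R^A+R^P.$$
By the definition of the coercivity constant $\gamma$ for the chosen norm, the maximum of the left side over $x$ is at least $\gamma T\|\bar p-p^\star\|$.
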